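\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\supp}{\operatorname{supp}}

\title{Limited Commitment, Imperfectly Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader commits to one of finitely many subsets covering her action space, and a follower privately receives a noisy report of her choice. We ask whether she can end up below her lowest Cournot payoff, assuming that her payoff is monotone in the follower's action. She cannot if the noise is uniform and the two best responses slope the same way, whatever the subsets and the level of noise. For general vanishing noise we obtain an exact condition. In a class of regular games that includes the linear duopoly, the Cournot bound holds in the limit under all commitment structures if and only if a ``misattribution factor'' of the noise tends to one. When it does not, even an interval partition can hurt the leader. We determine her largest possible loss in these games.
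\end{abstract}

\section{Introduction}

A commitment influences a rival only through what the rival learns about it. Bizzotto, Hinnosaar and Vigier (2022), henceforth BHV, study a leader who commits to a subset of her actions, chosen from a given collection called the commitment structure. The follower observes this choice perfectly. BHV find that the shape of the structure decides whether commitment can hurt. Interval partitions guarantee the leader her lowest no-commitment (Cournot) payoff, while other structures may leave her with less. We ask what becomes of these conclusions when the follower occasionally mistakes one commitment for another. Since Bagwell (1995), the literature on noisy observation has concentrated on whether the gains from commitment survive. Limited commitment raises the same question about the losses.

An example shows that the answer depends on which mistakes are made. An incumbent and an entrant choose quantities, the price is one minus total output, and there are no costs. The incumbent has three options: (1) produce at least $3/4$, (2) produce at most $1/5$, or (3) produce something in between. Under perfect observation she takes the third option and earns the Cournot profit $1/9$. Now let options 1 and 2 be mistaken for each other with a small probability $\epsilon$, options 2 and 3 with probability $\epsilon$, and options 1 and 3 with probability $\epsilon^3$.

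There is then an equilibrium in which the incumbent produces $1/5$ with probability about $3\epsilon$, and $3/4$ otherwise. After report 2 the entrant puts odds of about three to one on the small quantity, and his response makes the incumbent indifferent between her two quantities. After report 3 he is almost sure of the small quantity. He produces about $2/5$, which holds the incumbent to about $9/100$. She therefore shuns the third option and earns about $3/32$, which is less than $1/9$. If $\epsilon^3$ is replaced by $\epsilon^2$, the loss disappears in the limit, in every equilibrium and for every three-element commitment structure.

In our model the commitment structure is finite, every error has positive probability, the leader does not see the report, and she may randomize. The follower's payoff is strictly concave in his action. Our results concern games in which the leader's payoff is monotone in the follower's action.

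We first show that noise can protect the leader. Suppose that the report is either correct or drawn independently of her choice, and that the two best responses slope the same way. Then she obtains at least her lowest Cournot payoff, under every commitment structure and at every positive level of noise (Theorem \ref{t:uniform}).

We then attach to each noise matrix a number $\rho\geq1$, its \emph{misattribution factor}. It measures how much stronger the evidence for a set of commitments can be after a report that names none of them than after any report that names one of them. If the noise vanishes and $\rho\to1$, the Cournot bound holds in the limit, and we characterize the limit payoffs exactly (Theorem \ref{t:faithful}).

Our main result is that this condition is also necessary. Consider a smooth game with a unique Cournot outcome that satisfies the regularity conditions of Section \ref{s:beyond}, and fix the number of commitments. A vanishing sequence of noise matrices protects the leader under all commitment structures if and only if it protects her under all interval partitions, and this happens if and only if $\rho\to1$ (Theorem \ref{t:iff}). The condition is the same for all regular games. For these games we also find the infimum of her payoff over all structures and all noise matrices (Theorem \ref{t:worst}). In the duopoly above, where no structure hurts her under perfect observation, she can lose almost a third of her Cournot profit.

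The closest work besides BHV is on imperfectly observed full commitment. Bagwell (1995) shows that, with full-support noise, pure-strategy equilibria yield only Cournot outcomes. In generic finite games, van Damme and Hurkens (1997) recover the Stackelberg outcome as a limit of mixed equilibria, and G\"uth, Kirchsteiger and Ritzberger (1998) show that with many players some subgame perfect outcome can be approximated. Our constructions borrow from this literature the device of playing a tempting action with a probability of the order of the noise. We claim no novelty for the general point that limit outcomes can depend on the relative sizes of the errors. What we add is a bound valid for all equilibria of all finite commitment structures, and the exact condition on the noise under which it holds.

Other papers study the value of imperfectly observed commitment with private information (Maggi, 1999), a price-setting supplier (Bhaskar, 2009), or costly observation (Morgan and V\'ardy, 2013). Greinecker, Meier and Podczeck (2026) bound a fully committed leader's payoff from below when signals have narrow supports, a case that our full-support assumption excludes.

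Finally, we draw on finite potential theory. The condition $\rho=1$ is the domination principle. Its connections with inverse M-matrices and with balayage are classical; see Choquet and Deny (1956) and Dellacherie, Mart\'inez and San Mart\'in (2014). Proposition \ref{p:rumor} and Lemma \ref{l:dual} are versions of those facts, which we prove for completeness.

\section{The Model}

\subsection{Setup}

A leader (she) chooses $x\in\X=[\underline x,\overline x]$ and a follower (he) chooses $y\in\Y=[\underline y,\overline y]$. Their payoffs $u(x,y)$ and $v(y,x)$ are continuous, and $u$ is strictly quasi-concave in $x$. The derivative $v_1=\partial v/\partial y$ exists, is continuous, and is strictly decreasing in $y$.\footnote{BHV only require $v$ to be strictly quasi-concave in $y$. Our assumption gives the follower a unique best response to every belief.}

A \emph{commitment structure} (CST) is a finite list $K=(\X_1,\dots,\X_k)$ of non-empty Borel sets with union $\X$. We call the indices \emph{labels}. A CST is \emph{simple} if its elements partition $\X$ into intervals, listed in any order. A \emph{noise matrix} is a $k\times k$ matrix $Q$ with strictly positive entries and unit row sums.

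In the game $G(K,Q)$, the leader selects a label $i$ and an action $x\in\X_i$. The follower receives report $j$ with probability $Q_{ij}$ and chooses $y$. He observes nothing else, and the leader's action cannot depend on the report. \emph{Equilibrium} means Nash equilibrium in mixed strategies. Every report has positive probability, so the follower's beliefs always follow from Bayes' rule.

\subsection{Definitions and Notation}

Let $R_L$ and $R_F$ be the best-response functions of the leader and the follower. We use BHV's functions
\[
U(x):=u\big(x,R_F(x)\big),\qquad \phi(x):=R_L\big(R_F(x)\big),
\]
together with
\[
V(y):=u\big(R_L(y),y\big),\qquad \psi(y):=R_F\big(R_L(y)\big).
\]
All four are continuous. The \emph{Cournot outcomes} are the pairs $(R_L(y),y)$ with $\psi(y)=y$, and the corresponding numbers $V(y)$ are the \emph{Cournot payoffs}. The \emph{Stackelberg payoff} is $U^S:=\max U$. Every Cournot outcome is an equilibrium outcome of every $G(K,Q)$, with the follower ignoring the report.

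Our central assumption is a monotone externality:
\begin{itemize}
\item[\textbf{(M)}] $u(x,y)$ is non-decreasing in $y$.
\end{itemize}
Under (M), $V$ is non-decreasing. The direction is a normalization, since $y$ can be replaced by $-y$. Likewise, replacing $x$ by $-x$ turns two non-increasing best responses into two non-decreasing ones without affecting (M).

A strategy of the leader consists of a distribution $\sigma$ over labels and, for each label $i$, a distribution $F_i$ on $\X_i$. Label $i$ is \emph{used} if $\sigma_i>0$. Write $y_j$ for the follower's action after report $j$, and
\[
\pi_i(x):=\sum_jQ_{ij}\,u(x,y_j),\qquad x\in\X .
\]
The leader's equilibrium payoff $c$ satisfies $\pi_i(x)\leq c$ for all $i$ and all $x\in\X_i$, with equality $F_i$-almost surely if $i$ is used.

The \emph{size} of the noise is $\varepsilon(Q):=\max_i(1-Q_{ii})$, and a sequence $(Q^n)$ is \emph{vanishing} if $\varepsilon(Q^n)\to0$. With $D:=\max u-\min u$, we have
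\begin{equation}\label{e:close}
|\pi_i(x)-u(x,y_i)|\leq D\,\varepsilon(Q).
\end{equation}

\subsection{Duopoly Example}

In BHV's duopoly, the leader produces $x$ and the follower $q$, both in $[0,2/(2-r)]$, where $r<2$ measures returns to scale. The leader's profit is
\[
x-xq-\Big(1-\frac r2\Big)x^2,
\]
and the follower's is symmetric. With $y:=-q$, condition (M) holds and both best responses are non-decreasing. The example in the introduction has $r=0$.

\section{Preliminaries}\label{s:prelim}

The results of this section are proved in Appendix \ref{a:prelim}. We start with two bounds that hold for any noise.

\begin{lemma}\label{l:bounds}
Suppose (M) holds. In every equilibrium, $V(\min_jy_j)\leq c\leq U^S$.
\end{lemma}

A low payoff for the leader thus requires some report to trigger a harsh response. That report may name a commitment which she never makes, and the follower must then decide which of her actual commitments produced it. The next definition measures how far this inference can go.

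\begin{definition}\label{d:rho}
The \emph{misattribution factor} $\rho(Q)$ is the smallest $\kappa\geq1$ with the following property. For all non-negative row vectors $\mu$ and $\lambda$ with disjoint supports,
\[
(\mu Q)_i\leq(\lambda Q)_i\ \text{ for all } i\in\supp\mu
\quad\Longrightarrow\quad
(\mu Q)_j\leq\kappa\,(\lambda Q)_j\ \text{ for all } j.
\]
A sequence $(Q^n)$ is \emph{faithful} if it is vanishing and $\rho(Q^n)\to1$.
\end{definition}

The factor is finite because the entries of $Q$ are positive. To interpret it, let the follower's prior be proportional to $\mu+\lambda$, and let $S=\supp\mu$. His posterior odds on $S$ after report $j$ are $(\mu Q)_j/(\lambda Q)_j$. Since $\lambda$ can be rescaled, the definition says that no report yields odds on $S$ above $\rho(Q)$ times the highest odds yielded by a report in $S$.

The factor can be estimated by comparing each error with the sequences of two errors that have the same result.

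\begin{lemma}\label{l:sandwich}
For every noise matrix, with $h$ and $j$ ranging over all labels,
\[
\max_{h,j}\ \max_{i\neq h,j}\frac{Q_{hi}Q_{ij}}{Q_{ii}Q_{hj}}
\ \leq\ \rho(Q)\ \leq\
\max\Big\{1,\ \max_{h,j}\sum_{i\neq h,j}\frac{Q_{hi}Q_{ij}}{Q_{ii}Q_{hj}}\Big\}.
\]
\end{lemma}

So with two labels every vanishing sequence is faithful. With three labels, a vanishing sequence is faithful if and only if $\limsup_n Q^n_{hi}Q^n_{ij}/Q^n_{hj}\leq1$ for all distinct $h,i,j$.

\begin{proposition}\label{p:rumor}
For an invertible noise matrix, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho(Q)=1$;
\item[(ii)] $Q$ is an inverse M-matrix, that is, $Q^{-1}$ has no positive entry off the diagonal;
\item[(iii)] $Q=(1-\theta)\sum_{m\geq0}\theta^mP^m$ for some stochastic matrix $P$ and some $\theta\in(0,1)$.
\end{enumerate}
\end{proposition}

Condition (iii) describes word of mouth: the news passes through a geometrically distributed number of intermediaries, each of whom garbles it according to $P$.

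The misattribution factor enters our lower bounds through the following lemma.

\begin{lemma}\label{l:min}
Fix a strategy of the leader and a continuous function $g:\X\to[-M,M]$. Let $g_i:=\int g\,dF_i$, and let $\hat g_j$ be the expectation of $g$ given report $j$. Then some used label $i$ satisfies
\[
\max\{g_i,\hat g_i\}\leq\min_j\hat g_j+2M\big(\rho(Q)-1\big).
\]
\end{lemma}

When $\rho(Q)=1$, the lowest posterior expectation is therefore attained at a report naming a commitment that the leader actually makes. Moreover, her conduct under that commitment is at least as low as the follower believes.

\section{Noise That Protects the Leader}\label{s:protect}

The theorems of this section are proved in Appendix \ref{a:protect}. Call $Q$ \emph{uniform} if
\[
Q_{ij}=(1-\epsilon)\mathbf 1_{\{i=j\}}+\epsilon\,\nu_j
\]
for some $\epsilon\in(0,1]$ and some distribution $\nu$ with full support.

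\begin{theorem}\label{t:uniform}
Suppose (M) holds and $R_L$ and $R_F$ are non-decreasing. For every CST $K$ and every uniform $Q$, every equilibrium of $G(K,Q)$ gives the leader at least her lowest Cournot payoff.
\end{theorem}

Under perfect observation, the leader can be deterred from a subset by a bad equilibrium of a subgame that is never reached. Under uniform noise, Lemma \ref{l:min} shows that the harshest response follows a commitment that she does make. When she makes it, a switch to any other subset could only improve the follower's response. Her action is therefore optimal in all of $\X$, and the subset does not constrain her. This is why the harshest response cannot be worse than in the worst Cournot outcome.

For small noise, neither uniformity nor monotone best responses are needed. Call $c$ a \emph{faithful limit payoff} if it is the limit of equilibrium payoffs of games $G(K^n,Q^n)$ with $(Q^n)$ faithful. The CSTs, and their numbers of elements, may vary with $n$.

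\begin{theorem}\label{t:faithful}
Suppose (M) holds. A number $c$ is a faithful limit payoff if and only if $c\leq U^S$ and
\begin{equation}\label{e:char}
c=V(y)\quad\text{for some $y$ such that }\psi(y)\leq y .
\end{equation}
\end{theorem}

In the \emph{only if} part, $y$ is the limit of the harshest response. The leader must be willing to provoke this response and best-respond to it, which gives $c=V(y)$. Her action must in turn justify the response, which gives $\psi(y)\leq y$. The \emph{if} part uses only the two subsets $\{x^*\}$ and $\X$, where $U(x^*)=c$.

Since $\psi(\underline y)\geq\underline y$, every $y$ with $\psi(y)\leq y$ lies weakly above a fixed point of $\psi$. If the fixed point $y^C$ is unique, then $\psi(y)\leq y$ holds exactly on $[y^C,\overline y]$. As $V$ is continuous and non-decreasing and $V(\overline y)\geq U^S$, we obtain the following.

\begin{corollary}\label{c:bound}
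Suppose (M) holds. Every faithful limit payoff is at least the lowest Cournot payoff. If the Cournot outcome is unique, the faithful limit payoffs form the closed interval between the Cournot and Stackelberg payoffs.
\end{corollary}

With several Cournot outcomes the set of faithful limit payoffs can have gaps, as Section \ref{s:app} illustrates. The next example shows that (M) cannot be dropped.

\medskip\noindent\textbf{Example.} Take the payoffs of BHV's Example B. After centering, $\X=\Y=[-\frac12,\frac12]$,
\[
u(x,y)=\tfrac12+2xy-\tfrac12x^2-\tfrac32y^2,
\]
and $v(y,x)=u(y,x)$. Each player's best response is the feasible action closest to twice the other's expected action, and all Cournot payoffs equal $1/2$. Let $K=\big([-\frac12,\frac3{10}],[-\frac3{10},\frac12]\big)$, and let each label be misreported with probability $\epsilon\leq1/12$. Suppose the leader picks each label with probability $1/2$, playing $3/10$ in the first subset and $-3/10$ in the second. The follower's best responses are $y_1=1/2$ and $y_2=-1/2$, and against them the leader's strategy is optimal. Her payoff is $0.38-0.6\epsilon<1/2$.

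\section{Beyond Faithful Noise}\label{s:beyond}

We now allow arbitrary noise. The theorems of this section are proved in Appendix \ref{a:beyond}. Call the underlying game \emph{regular} if $u$ and $v$ are twice continuously differentiable, $v_{11}<0$, and:
\begin{itemize}
\item[\textbf{(R1)}] the Cournot outcome $(x^C,y^C)$ is unique and interior;
\item[\textbf{(R2)}] (M) holds, and $u_2\big(R_L(y),y\big)>0$ for all $y\in R_F(\X)$;
\item[\textbf{(R3)}] $u_{12}>0$ and $v_{12}>0$;
\item[\textbf{(R4)}] $U(\overline x)<V\big(R_F(\underline x)\big)$.
\end{itemize}
Up to our sign normalizations, (R1)--(R3) are smooth counterparts of BHV's conditions (RC1)--(RC3). They cover strategic substitutes as well as complements. Condition (R4) says that committing to the largest action is worse than best-responding to the follower's harshest best response. The duopoly is regular for all $r<1$.

\subsection{The Exact Condition on the Noise}

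Let $(Q^n)$ be a sequence of $k\times k$ noise matrices. We say that it \emph{protects the leader under $K$} if every sequence of equilibrium payoffs $c^n$ of $G(K,Q^n)$ satisfies $\liminf_nc^n\geq U(x^C)$.

\begin{theorem}\label{t:iff}
Consider a regular game and a vanishing sequence $(Q^n)$ of $k\times k$ noise matrices. The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho(Q^n)\to1$;
\item[(ii)] $(Q^n)$ protects the leader under every CST with $k$ elements;
\item[(iii)] $(Q^n)$ protects the leader under every simple CST with $k$ elements.
\end{enumerate}
\end{theorem}

Given Corollary \ref{c:bound}, the task is to construct a harmful simple CST when (i) fails. The leader will almost always play an excessive action $x^*$ with $U(x^*)<U(x^C)$. With small probability she uses labels from a set $S$, which commit her to actions slightly below $x^C$. In equilibrium, the odds on $S$ after a report in $S$ must be high enough to remove the temptation of these labels. A duality argument then produces a report $j$ after which the odds are higher still, by a factor bounded away from one. We give label $j$ to the interval containing $x^C$.

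Any factor above one is enough. Playing $x^C-d$ instead of $x^C$ costs the leader an amount of order $d^2$. Multiplying the odds by a fixed factor shifts the follower's action, and hence her payoff, by an amount of order $d$. For small $d$ the shift dominates, so she avoids label $j$. Note that the CST is tailored to the noise, and its labels need not follow the order of its intervals.

Three families of noise illustrate the condition. In each, $\epsilon\to0$.

\emph{Errors of comparable size.} Let $Q=(1-\epsilon)I+\epsilon P$ for a fixed positive stochastic matrix $P$. By Lemma \ref{l:sandwich}, $\rho(Q)=1$ for small $\epsilon$.

\emph{Errors that decay with distance.} Let $k\geq3$ and $p>0$, and let row $i$ of $Q$ be proportional to $(\epsilon^{|i-j|^p})_j$. This noise is faithful if and only if $p\leq1$. For $p<1$, all ratios in Lemma \ref{l:sandwich} tend to zero. For $p=1$, $Q^{-1}$ is tridiagonal with negative entries next to the diagonal, so Proposition \ref{p:rumor} applies. For $p>1$, Lemma \ref{l:sandwich} gives $\rho(Q)\geq\epsilon^{2-2^p}\to\infty$.

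\emph{Two independent errors.} Let the labels be $00,01,10,11$, and let each digit be misread independently with probability $\epsilon$. No single ratio in Lemma \ref{l:sandwich} has a limit above one. However, take $\lambda$ concentrated on $00$ and $\mu$ spread evenly over $01$ and $10$, scaled so that $\mu Q=\lambda Q$ at those two labels. Then
\[
\rho(Q)\geq\frac{(\mu Q)_{11}}{(\lambda Q)_{11}}=\frac{2(1-\epsilon)^2}{(1-\epsilon)^2+\epsilon^2}\to2 .
\]
So one noisy binary report always protects the leader in a regular game, whereas two independent ones need not.

\subsection{The Largest Possible Loss}

For $x>x^C$, let $\gamma(x)$ be the smallest action $a$ such that $u\big(a,R_F(x)\big)\geq U(x)$. This is the function that BHV use to describe the leader's lowest payoff under perfect observation. Define
\[
\mathcal T:=\Big\{x>x^C:\ V\big(R_F(\gamma(x))\big)<U(x)\Big\}.
\]

\begin{theorem}\label{t:worst}
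Consider a regular game.
\begin{enumerate}
\item[(i)] For every CST and every noise matrix, of any size, each equilibrium payoff below $U(x^C)$ equals $U(x)$ for some $x\in\mathcal T$.
\item[(ii)] Let $x^*\in\mathcal T$ and $U(x^*)<U(x^C)$. There exist a simple three-element CST, a vanishing sequence of noise matrices, and equilibria in which the probability of $x^*$ tends to one and the leader's payoff tends to $U(x^*)$.
\end{enumerate}
Consequently, the infimum of the leader's equilibrium payoffs over all CSTs and all noise matrices is $\inf_{\mathcal T}U$, which is less than $U(x^C)$.
\end{theorem}

If the leader earns $U(x)$ and never plays above $x$, then $\gamma(x)$ is the lowest action she could be willing to play. The follower can attribute a report only to actions that she plays, so $R_F(\gamma(x))$ bounds the harshness of his response. The set $\mathcal T$ collects the actions for which this response deters all deviations.

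\section{Application}\label{s:app}

We return to the duopoly and consider three values of $r$ discussed by BHV. Here we describe the follower by his quantity $q$.

\emph{Constant returns} ($r=0$). Under perfect observation, the leader's possible quantities are $[1/3,2/3]$ and her possible profits are $[1/9,1/8]$. By Corollary \ref{c:bound}, faithful noise leaves this range of profits unchanged. For general noise, note that $U(x)=x(1-x)/2$ and $\gamma(x)=(1-x)/2$. The follower's best response to $\gamma(x)$ is $(1+x)/4$, against which the leader's best profit is $(3-x)^2/64$. Hence $x\in\mathcal T$ if and only if $(3x-1)(11x-9)<0$, that is,
\[
\mathcal T=\Big(\frac13,\frac9{11}\Big).
\]
By Theorem \ref{t:worst}, the infimum of her profit is $9/121$, about $67\%$ of the Cournot profit. The price net of cost can approach $1/11$, compared with a minimum of $1/6$ under perfect observation.\footnote{The equilibrium of the introduction is the one constructed in the proof of Lemma \ref{l:build}, with $h=1$, $S=\{2\}$, $a=a_2=1/5$, $x^*=3/4$, $0<t<3$, and $\kappa$ large. No subsequence is needed, because $j=3$ is the only remaining label.}

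\emph{Moderate increasing returns} ($r=4/5$). BHV show that limited commitment can push the leader's quantity down to $5/18$. Her profit then falls from the Cournot level $15/121\approx0.124$ to about $0.064$. By Theorem \ref{t:uniform}, any amount of uniform noise removes the whole loss.

\emph{Strong increasing returns} ($r=6/5$). There are three Cournot payoffs: $0$, $10/81$, and $5/8=U^S$. Under perfect observation, simple CSTs generate every profit in $[0,5/8]$. The condition $\psi(y)\leq y$ holds if and only if $q=0$ or $q\in[5/9,5/4]$, and the leader's best profit against $q$ is $\frac58\max\{1-q,0\}^2$. By Theorem \ref{t:faithful}, the faithful limit payoffs are
\[
\Big[0,\frac{10}{81}\Big]\cup\Big\{\frac58\Big\}.
\]
In the limit, the leader earns either the full monopoly profit or at most the symmetric Cournot profit.

\section{Conclusion}

Under perfect observation, interval partitions guarantee the leader her Cournot payoff and other commitment structures need not. In regular games with vanishing noise, the guarantee holds for all interval partitions exactly when it holds for all commitment structures, and the misattribution factor decides whether it does.

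Our analysis is confined to finite commitment structures and to reports that the leader does not observe. We have also determined the leader's largest loss only at the two extremes of faithful and unrestricted noise. How it varies with the misattribution factor in between remains open.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bagwell, K. (1995). Commitment and observability in games. \emph{Games and Economic Behavior} 8, 271--280.
\item Bhaskar, V. (2009). Commitment and observability in a contracting environment. \emph{Games and Economic Behavior} 66, 708--720.
\item Bizzotto, J., T. Hinnosaar and A. Vigier (2022). The limits of limited commitment. arXiv:2205.05546.
\item Choquet, G. and J. Deny (1956). Mod\`eles finis en th\'eorie du potentiel. \emph{Journal d'Analyse Math\'ematique} 5, 77--135.
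\item Dellacherie, C., S. Mart\'inez and J. San Mart\'in (2014). \emph{Inverse M-Matrices and Ultrametric Matrices}. Lecture Notes in Mathematics 2118, Springer.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.
\item Greinecker, M., M. Meier and K. Podczeck (2026). Sequential equilibria in a class of infinite extensive form games. arXiv:2604.25784.
\item G\"uth, W., G. Kirchsteiger and K. Ritzberger (1998). Imperfectly observable commitments in $n$-player games. \emph{Games and Economic Behavior} 23, 54--74.
\item Maggi, G. (1999). The value of commitment with imperfect observability and private information. \emph{RAND Journal of Economics} 30, 555--574.
\item Morgan, J. and F. V\'ardy (2013). The fragility of commitment. \emph{Management Science} 59, 1344--1353.
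\item Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.
\item van Damme, E. and S. Hurkens (1997). Games with imperfectly observable commitment. \emph{Games and Economic Behavior} 21, 282--308.
\end{list}

\appendix

\section{Appendix of Section \ref{s:prelim}}\label{a:prelim}

Throughout the appendices, $e_h$ denotes the $h$-th unit row vector.

\begin{proof}[Proof of Lemma \ref{l:bounds}]
Let $y_0=\min_jy_j$. The action $R_L(y_0)$ belongs to some $\X_i$, and (M) gives $c\geq\pi_i(R_L(y_0))\geq V(y_0)$.

Next, let $x^+$ maximize $R_F$ over the closed support of the distribution of the leader's action. For every $x$ in this support, $v(\cdot,x)$ is strictly decreasing above $R_F(x^+)$. So $y_j\leq R_F(x^+)$ for all $j$. Hence $c\leq u(x,R_F(x^+))$ for almost every action $x$ played and, by continuity, for every $x$ in the support. Taking $x=x^+$ gives $c\leq U(x^+)\leq U^S$.
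\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sandwich}]
For the lower bound, take $\lambda=e_h$ and $\mu=(Q_{hi}/Q_{ii})e_i$. For the upper bound, let $\mu$ and $\lambda$ satisfy the hypothesis in Definition \ref{d:rho}, and put $S=\supp\mu$. Only reports $j\notin S$ need attention. For $i\in S$ we have $\mu_iQ_{ii}\leq(\mu Q)_i\leq\sum_h\lambda_hQ_{hi}$. Therefore
\[
(\mu Q)_j\leq\sum_{h\notin S}\lambda_hQ_{hj}\sum_{i\in S}\frac{Q_{hi}Q_{ij}}{Q_{ii}Q_{hj}},
\]
and $S$ contains neither $h$ nor $j$.
\end{proof}

\begin{lemma}\label{l:lcp}
Let $A$ be a square matrix and $b$ a column vector, both with strictly positive entries. There is a non-zero $f\geq0$ such that $Af\geq b$, with equality on $\supp f$.
\end{lemma}

\begin{proof}
Consider the symmetric two-player game in which playing $i$ against $l$ pays $-A_{il}/b_i$. Every finite symmetric game has a symmetric mixed equilibrium (Nash, 1951); call it $p$. The ratio $(Ap)_i/b_i$ attains its minimum $m>0$ at every $i\in\supp p$. Take $f=p/m$.
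\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rumor}]
(i)$\Rightarrow$(ii). Fix $h$ and let $S$ be the set of all other labels. Apply Lemma \ref{l:lcp} to the transpose of $(Q_{il})_{i,l\in S}$. This gives $\mu\geq0$, supported in $S$, such that $\mu Q\geq e_hQ$ on $S$, with equality on $\supp\mu$. By (i), $\mu Q\leq e_hQ$ everywhere. So $(e_h-\mu)Q=te_h$ for some $t\geq0$, and $t\neq0$ because $Q$ is invertible. Row $h$ of $Q^{-1}$ is thus $(e_h-\mu)/t$.

(ii)$\Rightarrow$(iii). The rows of $Q^{-1}$ sum to one. For $\theta$ close to one, the matrix $P:=\big(I-(1-\theta)Q^{-1}\big)/\theta$ is therefore stochastic, and $Q=(1-\theta)(I-\theta P)^{-1}$.

(iii)$\Rightarrow$(i). Let $\mu$ and $\lambda$ satisfy the hypothesis in Definition \ref{d:rho}, and put $z=(\mu-\lambda)Q$. Then $z=(1-\theta)(\mu-\lambda)+\theta zP$. The set $J=\{j:z_j>0\}$ is disjoint from $\supp\mu$, so
\[
\sum_{j\in J}z_j\leq\theta\sum_{j\in J}(zP)_j\leq\theta\sum_{j\in J}z_j .
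\]
Hence $J$ is empty.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:min}]
Let $m\in[-M,M]$ be the minimum of $\max\{g_i,\hat g_i\}$ over used labels. Put $\mu_i=\sigma_i\max\{m-g_i,0\}$ and $\lambda_i=\sigma_i\max\{g_i-m,0\}$. These vectors have disjoint supports, and
\[
(\mu Q)_j-(\lambda Q)_j=(\sigma Q)_j\,(m-\hat g_j)\qquad\text{for all }j.
\]
If $\mu_i>0$, then $i$ is used and $g_i<m$. The definition of $m$ forces $\hat g_i\geq m$, so $(\mu Q)_i\leq(\lambda Q)_i$. Definition \ref{d:rho} now gives, for every $j$,
\[
(\sigma Q)_j\,(m-\hat g_j)\leq\big(\rho(Q)-1\big)(\lambda Q)_j\leq2M\big(\rho(Q)-1\big)(\sigma Q)_j .
\]
Dividing by $(\sigma Q)_j>0$ completes the proof.
\end{proof}

\section{Appendix of Section \ref{s:protect}}\label{a:protect}

We use the follower's first-order condition in the following form. Let $y$ be his best response to some belief. If $\mathbb E[v_1(y',x)]\leq0$, then $y\leq y'$. Conversely, if $y\leq y'$ and $y<\overline y$, then $\mathbb E[v_1(y',x)]\leq0$.

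\begin{proof}[Proof of Theorem \ref{t:uniform}]
We first check that $\rho(Q)=1$. Let $\mu\neq0$ and $\lambda$ satisfy the hypothesis in Definition \ref{d:rho}, and write $|\mu|$ and $|\lambda|$ for the sums of their entries. At $i\in\supp\mu$ we have $\epsilon\nu_i|\mu|\leq(\mu Q)_i\leq(\lambda Q)_i=\epsilon\nu_i|\lambda|$, so $|\mu|\leq|\lambda|$. At $j\notin\supp\mu$ it follows that $(\mu Q)_j=\epsilon\nu_j|\mu|\leq(\lambda Q)_j$.

Fix an equilibrium and let $y_0=\min_jy_j$. It suffices to show that $\psi(y_0)\leq y_0$. Indeed, $\psi$ then has a fixed point $y^C\leq y_0$, and Lemma \ref{l:bounds} gives $c\geq V(y_0)\geq V(y^C)$. The inequality is trivial if $y_0=\overline y$, so assume $y_0<\overline y$.

Apply Lemma \ref{l:min} to $g=v_1(y_0,\cdot)$. Since $\min_j\hat g_j\leq0$, some used label $i$ has $\hat g_i\leq0$ and $g_i\leq0$. The first inequality gives $y_i=y_0$. By the second, $F_i$ puts positive probability on $\{g\leq0\}$. So there is $x\in\X_i$ with $\pi_i(x)=c$ and $R_F(x)\leq y_0$.

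Let $x'$ be any action, and let $\X_l$ contain it. Since $Q$ is uniform,
\[
\pi_l(x')-\pi_i(x')=(1-\epsilon)\big[u(x',y_l)-u(x',y_0)\big]\geq0 .
\]
Hence $\pi_i(x')\leq c$, and $x$ maximizes $\pi_i$ over all of $\X$. As $R_L(y_j)\geq R_L(y_0)$ for every $j$, the function $\pi_i$ is strictly increasing on $[\underline x,R_L(y_0)]$. Thus $x\geq R_L(y_0)$, and $\psi(y_0)\leq R_F(x)\leq y_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:faithful}]
\underline{\emph{Only if.}} Take equilibria with payoffs $c^n\to c$ along a faithful sequence. Passing to a subsequence, assume $\min_jy^n_j\to y_0$. Lemma \ref{l:bounds} gives $V(y_0)\leq c\leq U^S$. If $y_0=\overline y$, then \eqref{e:char} holds because $U^S\leq V(\overline y)$.

Otherwise, fix $y_0<y'<y''<\overline y$. Put $g=v_1(y'',\cdot)$ and
\[
\delta:=\min_x\big[v_1(y',x)-v_1(y'',x)\big]>0 .
\]
For large $n$, some report $j$ has $y^n_j<y'$, and hence $\hat g_j\leq-\delta$. As $\rho(Q^n)\to1$, Lemma \ref{l:min} yields, for large $n$, a used label $i$ with $\hat g_i\leq0$ and $g_i\leq0$. So $y^n_i\leq y''$, and there is an action $x^n$ with $\pi_i(x^n)=c^n$ and $R_F(x^n)\leq y''$. By \eqref{e:close} and (M),
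\[
c^n\leq u(x^n,y'')+D\,\varepsilon(Q^n).
\]
Let $n\to\infty$ and then $y''\downarrow y_0$, taking convergent subsequences of actions. We obtain an action $x$ with $R_F(x)\leq y_0$ and $u(x,y_0)\geq c\geq V(y_0)$. Therefore $x=R_L(y_0)$, $c=V(y_0)$, and $\psi(y_0)\leq y_0$.

\medskip\noindent\underline{\emph{If.}} Let $c\leq U^S$ satisfy \eqref{e:char}. A Cournot payoff is an equilibrium payoff of every game $G(K,Q)$, so assume that $c$ is not one. By \eqref{e:char}, $c$ exceeds some Cournot payoff. Hence $c=U(x^*)$ for some $x^*$. Put $y^*=R_F(x^*)$. As $(x^*,y^*)$ is not a Cournot outcome, $V(y^*)>c$.

The set $\{y:V(y)=c\}$ is a compact interval that contains no fixed point of $\psi$. By \eqref{e:char}, $\psi(y)<y$ throughout it. So it lies strictly between $\underline y$ and $y^*$, and we can enlarge it to an interval $J=[y',y'']$ with
\[
y''<y^*,\qquad V(y')<c<V(y''),\qquad \psi(y)<y\ \text{ on }J.
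\]
On $J$ we have $v_1(y,R_L(y))<0<v_1(y,x^*)$. Choose $T$ so large that
\[
v_1(y,x^*)+T\,v_1\big(y,R_L(y)\big)<0\qquad\text{for all }y\in J.
\]

Let $K=(\{x^*\},\X)$, and let $(Q^n)$ be any vanishing sequence of $2\times2$ noise matrices. It is faithful by Lemma \ref{l:sandwich}. We drop the index $n$. Given $t\in[0,T]$ and a distribution $F$ on $\X$, let the leader set $\sigma_2/\sigma_1=tQ_{12}/Q_{22}$ and $F_2=F$. The odds on label 2 are then $t$ after report 2, and $tQ_{12}Q_{21}/(Q_{11}Q_{22})$ after report 1. For $(t,F,y_1,y_2)\in[0,T]\times\Delta(\X)\times\Y\times J$, put
\[
A:=v_1(y_2,x^*)+t\int v_1(y_2,x)\,dF(x),\qquad B:=\pi_1(x^*)-\max_x\pi_2(x).
\]
Consider the correspondence that replaces
\begin{itemize}
\item $t$ by the point of $[0,T]$ nearest to $t+A$;
\item $F$ by any distribution on the maximizers of $\pi_2$;
\item $y_1$ by the follower's best response after report 1;
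\item $y_2$ by the point of $J$ nearest to $y_2+B$.
\end{itemize}
With the weak topology on $\Delta(\X)$, its domain is compact and convex, its graph is closed, and its values are non-empty and convex. It therefore has a fixed point (Glicksberg, 1952). Select one for each $n$.

As $n\to\infty$, we have $\sigma_1\to1$, $y_1\to y^*$, and $\pi_1(x^*)\to c$. By \eqref{e:close}, compactness, and uniqueness of the leader's best response, the maximizers of $\pi_2$ lie within $o(1)$ of $R_L(y_2)$. So
\[
A=v_1(y_2,x^*)+t\,v_1\big(y_2,R_L(y_2)\big)+o(1),\qquad B=c-V(y_2)+o(1).
\]
For large $n$, we would thus have $A>0$ if $t=0$, and $A<0$ if $t=T$. Likewise, we would have $B>0$ if $y_2=y'$, and $B<0$ if $y_2=y''$. None of these cases is possible at a fixed point. So $t$ and $y_2$ are interior, and $A=B=0$. The equation $A=0$ says that $y_2$ is optimal after report 2, and $B=0$ says that the leader is indifferent between her labels. The fixed point is therefore an equilibrium, and its payoff $\pi_1(x^*)$ tends to $c$.
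\end{proof}

\section{Appendix of Section \ref{s:beyond}}\label{a:beyond}

\begin{lemma}\label{l:dual}
Suppose $\rho(Q)>\kappa\geq1$. There exist a non-empty set of labels $S$ and a label $h\notin S$ with the following property. Whenever $\mu\geq0$ is supported in $S$ and $(\mu Q)_i\geq Q_{hi}$ for all $i\in S$, some $j$ satisfies $(\mu Q)_j>\kappa Q_{hj}$.
\end{lemma}

\begin{proof}
Suppose not. Then for every non-empty $S$ and every $h$ there is $\mu^{h,S}\geq0$, supported in $S$, such that
\begin{equation}\label{e:sweep}
(\mu^{h,S}Q)_i\geq Q_{hi}\ \text{ for }i\in S,\qquad(\mu^{h,S}Q)_j\leq\kappa Q_{hj}\ \text{ for all }j.
\end{equation}
(For $h\in S$, take $e_h$.) Let $\mu\neq0$ and $\lambda$ satisfy the hypothesis in Definition \ref{d:rho}, and fix $j$. By Lemma \ref{l:lcp}, there is a column vector $f\geq0$ with non-empty support $S\subseteq\supp\mu$ such that $(Qf)_i\geq Q_{ij}$ on $\supp\mu$, with equality on $S$. By \eqref{e:sweep}, for every $h$,
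\[
(Qf)_h\leq\mu^{h,S}Qf=(\mu^{h,S}Q)_j\leq\kappa Q_{hj}.
\]
Since $\mu Q\leq\lambda Q$ on $\supp f$, we obtain
\[
(\mu Q)_j\leq\mu Qf\leq\lambda Qf\leq\kappa(\lambda Q)_j .
\]
So $\rho(Q)\leq\kappa$, a contradiction.
\end{proof}

From now on the game is regular. In particular, $R_L$ and $R_F$ are non-decreasing, $\phi(x)>x$ for $x<x^C$, and $\phi(x)<x$ for $x>x^C$. Given actions $a<x^*$, let $Y_a(t)$ be the follower's best response when he puts odds $t\geq0$ on $a$ against $x^*$. It is continuous in $(a,x^*,t)$ and non-increasing in $t$. Moreover, $Y_a(0)=R_F(x^*)$, and $Y_a(t)\to R_F(a)$ as $t\to\infty$.

\begin{lemma}\label{l:build}
Let $\underline x<a<x^C<x^*<\overline x$, $t>0$, and $\kappa>1$ satisfy
\begin{equation}\label{e:key}
u\big(a,Y_a(t)\big)>U(x^*)>V\big(Y_a(\kappa t)\big).
\end{equation}
Let $(Q^n)$ be a vanishing sequence of $k\times k$ noise matrices with $\rho(Q^n)>\kappa$ for all $n$. There is a simple CST $K$ with $k$ elements such that, along a subsequence, $G(K,Q^n)$ has equilibria in which the probability of $x^*$ tends to one and the leader's payoff tends to $U(x^*)$.
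\end{lemma}

\begin{proof}
Pass to a subsequence along which Lemma \ref{l:dual} holds with the same $S$ and $h$. Choose distinct actions $a_i\in(\underline x,a]$ for $i\in S$, and let $\underline a$ be the smallest. Take them so close to $a$ that
\begin{equation}\label{e:ai}
\phi(\underline a)>a\qquad\text{and}\qquad u\big(a_i,Y_{\underline a}(t)\big)>U(x^*)\ \text{ for all }i\in S.
\end{equation}
We drop the index $n$. All inequalities below are asserted for large $n$.

\medskip\noindent\underline{\emph{An auxiliary game.}} Let the leader choose a distribution $\sigma$ on $S\cup\{h\}$ subject to $\sigma_h\geq1/2$. Label $i\in S$ comes with action $a_i$, and label $h$ with action $x^*$. The follower chooses $(y_1,\dots,y_k)$, and reports are drawn from $Q$. Strategy sets are compact and convex, and payoffs are continuous and concave in own strategy. So an equilibrium exists; select one. Let
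\[
t_j:=\frac{\sum_{i\in S}\sigma_iQ_{ij}}{\sigma_hQ_{hj}}
\]
be the odds on $S$ after report $j$. Since $v_{12}>0$,
\begin{equation}\label{e:between}
Y_{\underline a}(t_j)\leq y_j\leq Y_a(t_j).
\end{equation}
As $\sigma_h\geq1/2$, we have $t_h\to0$, and so $\pi_h(x^*)\to U(x^*)$. Combining \eqref{e:close}, \eqref{e:key}, and \eqref{e:between} gives, for every label $j$,
\begin{equation}\label{e:deter}
t_j\geq\kappa t\quad\Longrightarrow\quad\max_{x\in\X}\pi_j(x)<\pi_h(x^*).
\end{equation}

The leader can always shift weight to $h$. So by \eqref{e:deter}, every used $i\in S$ has $t_i<\kappa t$, whence $\sigma_iQ_{ii}\leq\kappa t\,Q_{hi}\to0$. Thus $\sigma_h\to1$, and the constraint $\sigma_h\geq1/2$ is slack. It follows that
\begin{equation}\label{e:ic}
\pi_i(a_i)\leq\pi_h(x^*)\ \text{ for all }i\in S,\ \text{ with equality if $i$ is used.}
\end{equation}

\noindent\underline{\emph{A report that deters every action.}} If some $i\in S$ had $t_i<t$, then $y_i\geq Y_{\underline a}(t)$ by \eqref{e:between}, and \eqref{e:close} and \eqref{e:ai} would contradict \eqref{e:ic}. So $t_i\geq t$ on $S$. Put $\mu_i=\sigma_i/(t\sigma_h)$ for $i\in S$, and $\mu_i=0$ elsewhere. Then $(\mu Q)_l=t_lQ_{hl}/t$ for every $l$, and Lemma \ref{l:dual} yields a label $j$ with $t_j>\kappa t$. Pass to a subsequence along which $j$ is constant. We have $j\neq h$ because $t_h\to0$, and $j$ is unused by \eqref{e:deter}. Since $t_j>0$, some label in $S\setminus\{j\}$ is used.

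\medskip\noindent\underline{\emph{The commitment structure.}} Let $a'$ be the largest $a_i$ with $i\in S\setminus\{j\}$. Partition $[\underline x,a']$ into intervals $\X_i$, $i\in S\setminus\{j\}$, with $\max\X_i=a_i$. Put $\X_j=(a',x^*)$. If $h$ is the only label left, put $\X_h=[x^*,\overline x]$. Otherwise, fix $z\in(x^*,\overline x)$, put $\X_h=[x^*,z)$, and partition $[z,\overline x]$ into intervals carrying the remaining labels. This CST is simple.

We claim that the auxiliary equilibrium is an equilibrium of $G(K,Q)$. The follower's problem is unchanged. Each $y_l$ lies in $[R_F(\underline a),R_F(x^*)]$, so
\[
a<\phi(\underline a)\leq R_L(y_l)\leq\phi(x^*)<x^*.
\]
Every $\pi_i$ is therefore increasing on $[\underline x,a]$ and decreasing on $[x^*,\overline x]$. So $a_i$ is optimal in $\X_i$ for $i\in S\setminus\{j\}$, and $x^*$ is optimal in $\X_h$. Deviations among these labels are unprofitable by \eqref{e:ic}, and deviations to $\X_j$ are unprofitable by \eqref{e:deter}. Finally, an action in $[z,\overline x]$ yields at most $u(z,R_F(x^*))<U(x^*)$, and hence less than $\pi_h(x^*)$.
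\end{proof}

\begin{lemma}\label{l:local}
For every $\kappa>1$, there exist $\underline x<a<x^C<x^*<\overline x$ and $t>0$ such that \eqref{e:key} holds and $U(x^*)<U(x^C)$.
\end{lemma}

\begin{proof}
Derivatives written without arguments are evaluated at the Cournot outcome, where $u_1=v_1=0$. Let $\hat x$ be the largest action with $U(\hat x)\geq U(x^C)$. Since $U'(x^C)=-u_2v_{12}/v_{11}>0$, we have $\hat x>x^C$. By (R4), $U(\overline x)<V(y^C)=U(x^C)$. So $\hat x<\overline x$ and $U(\hat x)=U(x^C)$. It suffices to establish \eqref{e:key} for $x^*=\hat x$. By continuity it then holds for $x^*$ slightly above $\hat x$, where $U(x^*)<U(x^C)$.

For small $d>0$, put
\[
a=x^C-d,\qquad t=-\frac{v_1(y^C,\hat x)}{\sqrt\kappa\;v_1(y^C,a)}>0 .
\]
Then $v_1(y^C,\hat x)+\kappa t\,v_1(y^C,a)=(1-\sqrt\kappa)\,v_1(y^C,\hat x)<0$, so $Y_a(\kappa t)<y^C$. The function $V$ is non-decreasing, and $V'(y^C)=u_2>0$ by the envelope theorem. Hence $V(Y_a(\kappa t))<U(x^C)$.

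Next, fix $b>0$ with $(\sqrt\kappa-1)v_{12}+b\,v_{11}>0$, and put $y=y^C+bd$. As $d\to0$,
\[
v_1(y,a)+\frac{v_1(y,\hat x)}t=(b\,v_{11}-v_{12})\,d+\sqrt\kappa\,v_{12}\,d+o(d).
\]
This is positive for small $d$, so $Y_a(t)\geq y^C+bd$. For small $d$ we conclude that
\[
u\big(a,Y_a(t)\big)\geq u(x^C-d,\,y^C+bd)=U(x^C)+u_2\,bd+o(d)>U(x^C).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
Corollary \ref{c:bound} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. If (i) fails, then $\rho(Q^n)>\kappa$ along a subsequence, for some $\kappa>1$. Lemmas \ref{l:build} and \ref{l:local} give a simple CST and, along a further subsequence, equilibrium payoffs with a limit below $U(x^C)$. Taking the Cournot equilibrium for the other indices shows that (iii) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:worst}]
(i) Consider an equilibrium with payoff $c<U(x^C)$. Let $x^-$ and $x^+$ be the smallest and largest points of the closed support of the leader's action. Every $y_j$ lies in $[R_F(x^-),R_F(x^+)]$. The $y_j$ are not all equal, for otherwise the outcome would be the Cournot outcome.

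Let $y_0=\min_jy_j$, and let $\X_i$ contain $R_L(y_0)$. By (R2), $u(R_L(y_0),y_j)>V(y_0)$ whenever $y_j>y_0$. As $Q$ has positive entries,
\begin{equation}\label{e:strict}
c\geq\pi_i\big(R_L(y_0)\big)>V(y_0)\geq V\big(R_F(x^-)\big).
\end{equation}
By (R4), it follows that $c>U(\overline x)$. So the largest action $x$ with $U(x)\geq c$ satisfies $U(x)=c$ and $x>x^C$.

As in the proof of Lemma \ref{l:bounds}, $u(x',R_F(x^+))\geq c$ for every $x'$ in the support. Taking $x'=x^+$ gives $x^+\leq x$. Taking $x'=x^-$ then gives $u(x^-,R_F(x))\geq c=U(x)$, so $x^-\geq\gamma(x)$. By \eqref{e:strict}, $U(x)>V\big(R_F(\gamma(x))\big)$. Hence $x\in\mathcal T$.

(ii) We have $V\big(R_F(\gamma(x^*))\big)<U(x^*)<V(y^C)$. So $\gamma(x^*)<x^C$, and $x^*<\overline x$ by (R4). Choose $a\in(\gamma(x^*),x^C)$ so close to $\gamma(x^*)$ that $V(R_F(a))<U(x^*)$. By strict quasi-concavity, $u(a,R_F(x^*))>U(x^*)$. Hence \eqref{e:key} holds if we first take $t$ small and then $\kappa$ large. Now apply Lemma \ref{l:build} to the $3\times3$ matrices whose rows are proportional to $(\epsilon^{|i-j|^2})_j$. Their misattribution factors tend to infinity as $\epsilon\to0$, by Lemma \ref{l:sandwich}.

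Finally, Theorem \ref{t:iff} applied to the same matrices shows that some equilibrium payoff is below $U(x^C)$. Parts (i) and (ii) then give the last assertion.
\end{proof}

\end{document}
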